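\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp Limits of PAC-style Conditional Validity\\ under Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Markov's inequality, a conformal predictor with marginal miscoverage $\eps\delta$ has conditional coverage $1-\eps$ at all but a fraction $\delta$ of the inputs.
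We ask how far this can be improved by assumptions on the noise, when the regression function is arbitrary.
For a calibrated threshold, assuming Gaussian noise gains nothing.
Assuming that the noise is independent of the input, with an unknown law, does help.
For Gaussian residuals and polynomially small $\eps$ and $\delta$, we find the least length of any valid prediction set up to an additive $O(1/\sqrt{\log n})$, where $n$ is the calibration size.
When $n$ is polynomially larger than $1/(\eps\delta)$, the level $\eps\delta$ can be raised by a factor of order $\sqrt{\log\{1/(\eps\delta)\}}$ and no more.
When $n$ is polynomially smaller, distribution-free sets are infinite, but finite sets exist down to $n\approx 1/\eps+1/\delta$, and their optimal length is a combination of three Gaussian quantiles.
For fixed $\eps$ and $\delta$, the optimal one-sided threshold approaches its limit at the exact rate $1/\sqrt{\log n}$.
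The upper bounds rest on a stability theorem for Cram\'er's decomposition theorem that reaches the extreme quantiles of the factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression model $f$ forecasts a real label $Y$ from an input $X$.
Inductive conformal prediction uses a calibration set $D=\{(X_i,Y_i)\}_{i=1}^n$ to widen the forecast into a set $\Gamma(X)$ whose coverage is correct on average.
The coverage at a given input,
\[
P_D=\P_Y\{Y\in\Gamma(X)\mid X,D\},
\]
cannot be guaranteed at every input by sets of finite length \citep{vovk2012,lei2014}.
\citet{colombo2026} proposed to guarantee it at most inputs.
We write this requirement as
\begin{equation}
\label{validity}
\P_D\bigl\{\P_X(P_D\ge 1-\eps)\ge 1-\delta\bigr\}\ge 1-\eta .
\end{equation}
Colombo's Markov argument gives \eqref{validity} whenever the marginal miscoverage given $D$ is at most $\eps\delta$ with probability $1-\eta$.
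This is expensive: it needs about $1/(\eps\delta)$ calibration points, and a level $\eps\delta$ where an oracle would use $\eps$.
His data-driven Cantelli bound is sharper, but assumes an estimator of $P_D$ with a known uniform error.

We ask how much of the cost can be removed without such an estimator, by assuming something about the noise alone.
Theorem~\ref{theorem gaussian} shows that Gaussian noise with an input-dependent variance leaves the Markov threshold exactly optimal.
Our main subject is the model for which constant-width intervals are designed,
\begin{equation}
\label{model}
Y=\mu(X)+\xi,\qquad \xi\text{ independent of }X,
\end{equation}
where the function $\mu$ and the law of $\xi$ are arbitrary.
The residual $R=Y-f(X)$ is then the sum of the bias $B=\mu(X)-f(X)$ and the noise $\xi$.
The calibration set reveals the law of this sum, but it cannot rule out any factorization of that law into a bias and a noise.
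A valid predictor must protect against all of them.

Let $z_p$ be the upper $p$-quantile of $\cN(0,1)$, and let $\eps\asymp n^{-a}$ and $\delta\asymp n^{-b}$ with $a,b\in(0,1)$.
Theorem~\ref{theorem main} shows that, even when $f=\mu$ and $\xi\sim\cN(0,1)$, every set-valued predictor that is valid over \eqref{model} has average half-length at least
\begin{equation}
\label{width}
w_n=
\begin{cases}
\sqrt{z_\eps^2+z_\delta^2}, & a+b<1,\\[3pt]
z_{1/n}+z_{\eps\vee\delta}-z_{1/\{n(\eps\wedge\delta)\}}, & a+b\ge 1,
\end{cases}
\end{equation}
up to $O(1/\sqrt{\log n})$.
A single procedure attains $w_n$ with the same precision whenever $a+b\ne1$.
This precision determines the best marginal miscoverage level up to a constant factor.
Theorem~\ref{theorem fixed} gives the exact convergence rate for fixed $\eps$ and $\delta$.
Both upper bounds come from Theorem~\ref{theorem stability}, on the extreme quantiles of the factors of a nearly Gaussian law.

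\subsection{Related work}

The closest lower bound is that of \citet{barber2021}.
They show that distribution-free coverage $1-\eps$ on every set of inputs of probability at least $\delta$ is essentially no cheaper than marginal coverage $1-\eps\delta$.
\citet{tibshirani2026} derive impossibility results for conditional coverage from hypothesis testing.
These arguments use alternatives with unrestricted conditional laws, which \eqref{model} excludes.
Our Lemma~\ref{lemma hiding} is a form of the standard device of hiding random variation at a fine scale \citep{barber2020,lee2021}.

Positive results use other information.
\citet{lei2018} obtain asymptotic conditional coverage under independent noise when the point predictor is consistent.
\citet{lee2023} control a second moment of the conditional miscoverage from repeated measurements.
The diagnostics of \citet{braun2025} bound the conditional miscoverage from below, so they can refute conditional validity but do not certify it.

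\citet{cramer1936} proved that the independent factors of a Gaussian law are Gaussian.
If the sum is within Kolmogorov distance $\beta$ of a Gaussian, non-degenerate factors are within $O\{\log^{-1/2}(1/\beta)\}$ of Gaussians \citep{sapogov1959}, and this order is sharp \citep{maloshevskii1968}; see \citet{bobkov2016} for a survey and refinements.
The logarithmic rate in Theorem~\ref{theorem fixed} is the statistical counterpart of these results.
They say nothing about tail probabilities as small as $n^{-a}$, which is the range of Theorem~\ref{theorem stability}.
We borrow from this literature the use of truncation and of the ridge inequality \citep{linnik1977}.
The passage from a zero-free generating function to a normal approximation is also established \citep{michelen2019}.
The new step is Lemma~\ref{lemma splits}, which finds truncation points that work up to the edge of the sample.

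Optimizing over all latent laws compatible with a confidence band is the $F$-localization of \citet{ignatiadis2022}, who take the noise law as known.
\citet{delaigle2016} use indecomposability to deconvolve an unknown noise.
A gain of $\sqrt{\log}$ over Markov's inequality also occurs in \citet{eldan2018}, where Gaussian smoothing is assumed.

\section{Method}
\label{sec:method}

The data are independent and identically distributed, and $f$ is fixed in advance.
A predictor is any jointly measurable, possibly randomized, rule that maps $D$ and $x$ to a set $\Gamma(x)\subseteq\R$.
It is \emph{valid} over a class of distributions if \eqref{validity} holds for each of them.
Lengths are evaluated at the reference distribution
\[
\P^0:\qquad X\sim\P_X,\qquad Y=f(X)+\cN(0,1),
\]
where $\P_X$ is any fixed nonatomic law and the noise is independent of $X$.
The lower bounds allow the predictor to know $\P_X$.

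We write $|S|$ for Lebesgue measure, and $\Phi$ and $\phi$ for the standard Gaussian law and density.
For a law $G$, let
\[
\bar G(x)=G([x,\infty)),\qquad Q_G(p)=\sup\{x:\bar G(x)\ge p\},
\]
so that $\bar G(Q_G(p))\ge p\ge G((Q_G(p),\infty))$.
In \eqref{model}, the laws of $B$, $\xi$ and $R$ are $G$, $H$ and $F=G*H$.
Put
\[
T=\sqrt{2\log n},\qquad z_*=\sqrt{z_\eps^2+z_\delta^2}.
\]
The level $\eta\in(0,1/3)$ is fixed.
Positive constants $C$ and $c$ do not depend on $n$ and may change between occurrences; statements involving them hold for large $n$.
We use the standard facts $z_p\sim\sqrt{2\log(1/p)}$ as $p\to0$ and $z\bar\Phi(z)\le\phi(z)\asymp(1+z)\bar\Phi(z)$ for $z\ge0$.
In particular, multiplying $p\le n^{-c}$ by a constant changes $z_p$ by $O(1/T)$.

\subsection{Hidden variation}

All our lower bounds start from the following.

\begin{lemma}
\label{lemma hiding}
Let $F=\int F_\lambda\dd\Pi(\lambda)$ be a mixture of laws on $\R$, and define
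\[
d(S)=\Pi\{\lambda:F_\lambda(S^c)>\eps\},\qquad S_x=\Gamma(x)-f(x).
\]
Suppose that \eqref{validity} holds whenever $X\sim\P_X$ and $R\mid X\sim F_{\lambda(X)}$ for a measurable function $\lambda(\cdot)$ with finitely many values.
Then $\E_X\,d(S_X)\le\delta$ with $\P^0$-probability at least $1-\eta-\TV(F^{\otimes n},\Phi^{\otimes n})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma hiding}]
Include any random seed in $D$.
Partition the input space into $N$ cells of probability $1/N$, and draw the value of $\lambda$ on each cell independently from $\Pi$.
If the calibration inputs fall in distinct cells, their residuals are independent draws from $F$.
So the law of the input--residual pairs is within $n^2/N$ of $(\P_X\otimes F)^{\otimes n}$ in total variation.
Given $D$, the values on the unvisited cells are still independent draws from $\Pi$.
Hence $\P_X(P_D<1-\eps)$ differs from $\E_X\,d(S_X)$ by at most $n/N$ plus a centred variable of variance at most $1/N$.
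The former is at most $\delta$ with probability at least $1-\eta$.
Letting $N\to\infty$ shows that the same holds for the latter under $(\P_X\otimes F)^{\otimes n}$.
Replacing $F$ by $\Phi$ costs the stated total variation.
\end{proof}

In model \eqref{model} we take $\Pi=G$ and let $F_t$ be the law of $t+\xi$.
We then call $t$ \emph{good} for $S$ if $\P(t+\xi\notin S)\le\eps$, so that $d(S)$ is the $G$-measure of the points that are not good.
First we show that a known noise shape is of no use if its scale may vary.

\begin{theorem}[Gaussian noise]
\label{theorem gaussian}
Let $\eps,\delta\in(0,1)$ and $n\ge1$.
Suppose that $\Gamma(x)=(-\infty,f(x)+q(D)]$ is valid over all distributions with $Y\mid X\sim\cN\{\mu(X),\sigma^2(X)\}$ and $\sigma>0$.
Then $q(D)\ge z_{\eps\delta}$ with $\P^0$-probability at least $1-\eta$.
For the intervals $f(x)\pm q(D)$, the same holds with $z_{\eps\delta/2}$.
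\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem gaussian}]
Fix $q$ with $\eps\delta<\bar\Phi(q)<\eps$.
Choose $p_0\in(0,\bar\Phi(q))$ and $p_1\in(\eps,1)$ with $\{\bar\Phi(q)-p_0\}/(p_1-p_0)>\delta$.
For a Brownian motion $W$, the continuous martingale $M_t=\P(W_1>q\mid W_t)$ ends in $\{0,1\}$.
It therefore leaves $(p_0,p_1)$ at a time $\tau<1$, and $\P(M_\tau=p_1)>\delta$ by optional stopping.
By the strong Markov property, $\Phi$ is the mixture of the laws $\cN(W_\tau,1-\tau)$, and each of them gives mass $M_\tau$ to $(q,\infty)$.
Thus $d((-\infty,q'])>\delta$ for all $q'\le q$.
Apply Lemma~\ref{lemma hiding} and let $q\uparrow z_{\eps\delta}$.
For intervals, use the event $|W_1|>q$.
\end{proof}

By varying $p_0$ and $p_1$, the construction produces every two-point law in $(0,1)$ with mean $\bar\Phi(q)$ for the conditional miscoverage.
These are also the equality cases of Cantelli's inequality.

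\subsection{Calibration under independent noise}
\label{section procedure}

Let $\hat F$ be the empirical law of the residuals $R_i=Y_i-f(X_i)$, and put $\beta_n=2[\log\{16(2n+1)/\eta\}/n]^{1/2}$.
Let $\cF$ be the set of laws $F$ with
\begin{equation}
\label{band}
\sup_r\bigl|\bar F(r)^{1/2}-\hat F([r,\infty))^{1/2}\bigr|\le\beta_n,
\qquad
F\bigl((\max_iR_i,\infty)\bigr)\le\frac{\log(2/\eta)}{n},
\end{equation}
and define
\begin{equation}
\label{threshold}
\hat q=\sup\{Q_G(\delta)+Q_H(\eps):G*H\in\cF\}.
\end{equation}
As a supremum of a Borel function over the sections of a Borel set, $\hat q$ is universally measurable.
For a two-sided set, compute \eqref{threshold} with parameters $(\eps/2,\delta/2,\eta/2)$ from the $R_i$ and from the $-R_i$, call the results $\hat q_+$ and $\hat q_-$, and set
\begin{equation}
\label{interval}
\hat\Gamma(x)=[f(x)-\hat q_-,\;f(x)+\hat q_+].
\end{equation}
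The procedure is equivariant under shifts and rescalings of the residuals and makes no reference to the Gaussian law.

\begin{theorem}[Finite-sample validity]
\label{theorem valid}
For every $n$, the predictors $(-\infty,f(x)+\hat q]$ and $\hat\Gamma(x)$ are valid over model \eqref{model}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem valid}]
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron2005}.
For the half-lines $A=[r,\infty)$, each of $\sup_A\{F(A)-\hat F(A)\}/F(A)^{1/2}$ and $\sup_A\{\hat F(A)-F(A)\}/\hat F(A)^{1/2}$ exceeds $t$ with probability at most $4(2n+1)e^{-nt^2/4}$.
So the true $F$ violates the first condition in \eqref{band} with probability at most $\eta/2$.
It violates the second only if all $R_i<Q_F(p)$, where $p=\log(2/\eta)/n<1$, and this has probability at most $(1-p)^n\le\eta/2$.
If $F\in\cF$, every input with $B\le Q_G(\delta)$ has conditional miscoverage at most $\P\{\xi>Q_H(\eps)\}\le\eps$.
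These inputs have probability at least $1-\delta$.
A union bound gives the two-sided statement.
\end{proof}

\subsection{Stability of Cram\'er's theorem in the tails}
\label{section stability}

To bound $\hat q$ we must control every factorization of every law in $\cF$.

\begin{theorem}[Tail stability]
\label{theorem stability}
Let the laws $G$ and $H$ and the levels $\eps$ and $\delta$ depend on $n$, and let $F=G*H$ satisfy
\begin{equation}
\label{close}
\sup_r\bigl|\bar F(r)^{1/2}-\bar\Phi(r)^{1/2}\bigr|\le n^{-1/2+o(1)}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\eps,\delta\le\frac12-c$, $\log\eps\asymp\log\delta$ and $\eps\delta\ge n^{-1+c}$, then
\[
Q_G(\delta)+Q_H(\eps)\le z_*+O(1/T).
\]
\item[(ii)] If $\eps\asymp n^{-a}$ and $\delta\asymp n^{-b}$ with $a\vee b<1<a+b$, and $\bar F(z_{1/n}+C_0/T)\le C_0/n$ for a constant $C_0$, then
\[
Q_G(\delta)+Q_H(\eps)\le z_{1/n}+z_{\eps\vee\delta}-z_{1/\{n(\eps\wedge\delta)\}}+O(1/T).
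\]
\end{enumerate}
\end{theorem}

The proof is by contradiction, so we may pass to subsequences freely.
We prepare it with two lemmas, both under \eqref{close}.
Let $B\sim G$ and $\xi\sim H$ be independent and let $R=B+\xi$.
If $r_n\to r\ge0$, then \eqref{close} gives
\begin{equation}
\label{tails}
\bar F(Tr_n)=n^{-r^2+o(1)}\quad(r<1),\qquad \bar F(Tr_n)\le n^{-1+o(1)}\quad(r\ge1).
\end{equation}
Shift $G$ and $H$ in opposite directions so that they share a median $m$.
Both $\P(R\ge2m)$ and $\P(R\le2m)$ are at least $1/4$, so $m=O(1)$.
Also $\bar G(x)\le2\bar F(x+m)$ and $\P(B\le-x)\le2\P(R\le m-x)$, and likewise for $\xi$.
Hence, for every $h>0$,
\begin{equation}
\label{bulk}
\P(|B|+|\xi|\ge hT)\le n^{-c},\qquad \bar G(T)+\bar H(T)\le n^{-1+o(1)}.
\end{equation}

\subsubsection*{How a large residual splits}

Let $I_n(u)=\min\{1,-\log\bar G(Tu)/\log n\}$, and define $J_n$ from $H$ in the same way.
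By Helly's theorem, we may assume that they converge, at continuity points, to nondecreasing left-continuous functions $I$ and $J$.
These are lower semicontinuous and vanish on $(-\infty,0]$.
Moreover $I(u)\le\liminf I_n(u_n)$ whenever $u_n\to u$, and likewise for $J$.
From $\bar G(x)\bar H(y)\le\bar F(x+y)$ and \eqref{tails},
\begin{equation}
\label{rate}
I(u)+J(v)\ge\min\{1,(u+v)^2\},\qquad u,v\ge0.
\end{equation}
Call $(u,v)\in[0,\infty)^2$ a \emph{split of level} $r\in[0,1)$ if $u+v=r$ and $I(u)+J(v)=r^2$.

\begin{lemma}
\label{lemma splits}
Each level $r\in[0,1)$ has exactly one split $(u_r,v_r)$.
Both coordinates are continuous and nondecreasing in $r$.
If $\theta\ge0$ depends on $n$, $\theta/T\to t\in[0,1)$ and $h>0$, then
\begin{equation}
\label{concentration}
\E\bigl[e^{\theta R-\theta^2/2};\ |R|\le T,\ |B/T-u_t|+|\xi/T-v_t|\ge h\bigr]\le n^{-c}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma splits}]
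\emph{Existence.}
Let $E\subseteq\R^2$ be closed and let $r_n\to r\in(0,1)$.
We claim that $E$ contains a split of level $r$ if, along a subsequence,
\begin{equation}
\label{heavy event}
\P\{R\ge Tr_n,\ (B,\xi)/T\in E\}\ge n^{-r^2-o(1)}.
\end{equation}
By \eqref{bulk} we may restrict the event to $B,\xi<T$, and then $(B,\xi)\in[-T,T]^2$.
Cover this square by $O(T^2)$ unit squares.
One of them meets the event and has probability at least $n^{-r^2-o(1)}$.
Its lower left corner, divided by $T$, has a limit point $(u,v)\in E$ with $u+v\ge r$ and $I(u)+J(v)\le r^2$.
Applying \eqref{rate} to the positive parts gives $u_++v_+\le r$, so $(u,v)$ is a split of level $r$.
Taking $E=\R^2$ and using \eqref{tails} gives a split at every positive level, and $(0,0)$ is one at level zero.

\emph{Uniqueness and monotonicity.}
Say that two splits $(u,v)$ and $(u',v')$ cross if $u>u'$ and $v<v'$.
It suffices to show that no two splits cross; continuity then follows from monotonicity and $u_r+v_r=r$.
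A crossing pair must satisfy
\begin{equation}
\label{crossing}
u+v'>1.
\end{equation}
Otherwise \eqref{rate}, applied to $(u,v')$ and $(u',v)$, would give
\[
0\ge(u+v')^2+(u'+v)^2-(u+v)^2-(u'+v')^2=2(u-u')(v'-v)>0.
\]
Suppose that some crossing pair has both levels at most $\rho<1$.
The splits of level at most $\rho$ form a compact set, by lower semicontinuity and \eqref{rate}.
By \eqref{crossing}, crossing pairs among them have $u-u'\ge1-\rho$ and $v'-v\ge1-\rho$.
So there is a crossing pair whose larger level $r_0>0$ is minimal.
The splits of level below $r_0$ then form a continuous monotone path from $(0,0)$ to a limiting split $(u^\circ,v^\circ)$ of level $r_0$.
One member $(u,v)$ of the pair lies off the closed path, and so has level $r_0$.
By symmetry, assume $u>u^\circ$ and $v<v^\circ$.
The path contains a point $(u',v')$ with $v<v'\le v+1-r_0$ and $u'\le u^\circ<u$.
This point crosses $(u,v)$ and has $u+v'\le1$, contradicting \eqref{crossing}.

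\emph{Concentration.}
Let $E=\{(u,v):|u-u_t|+|v-v_t|\ge h\}$.
If \eqref{concentration} fails, its left side is at least $n^{-o(1)}$ along a subsequence.
At $R=rT$ the integrand is $n^{r^2-(r-t)^2+o(1)}$, uniformly in $|r|\le1$.
Cutting $[-T,T]$ into intervals of length at most one, we find $r_n\to r\in[-1,1]$ with
\[
\P\{R\ge Tr_n,\ (B,\xi)/T\in E\}\ge n^{-r^2+(r-t)^2-o(1)}.
\]
If $r\le0$, the exponent $t^2-2rt$ forces $t=0$, and the inequality contradicts \eqref{bulk}.
If $r>0$, then \eqref{tails} forces $r=t$.
Thus \eqref{heavy event} holds, and $E$ contains a second split of level $t$, a contradiction.
\end{proof}

\subsubsection*{The truncated factors}

Fix $\rho\in(0,1)$ and put $\tau=(1-\rho)/3$.
Let $\tilde G$ be $G$ conditioned on $[-\tau T,(u_\rho+\tau)T]$, and let $\tilde H$ be $H$ conditioned on $[-\tau T,(v_\rho+\tau)T]$.
Write $K_G$ and $K_H$ for their cumulant generating functions, and define
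\begin{equation}
\label{root}
s(\theta)=\bigl[2\{\theta K_G'(\theta)-K_G(\theta)\}\bigr]^{1/2}
=\Bigl\{2\int_0^\theta yK_G''(y)\dd y\Bigr\}^{1/2}.
\end{equation}
Call $G$ \emph{degenerate} if $u_t=0$ for all $t\in[0,\rho]$, and similarly for $H$ with $v_t$.

\begin{lemma}
\label{lemma cumulants}
Along a subsequence, the following hold uniformly in $\theta=tT\in[0,\rho T]$, and likewise with $G$ and $H$ exchanged.
\begin{enumerate}
\item[(a)] The function $K_G(\theta)+K_H(\theta)-\theta^2/2$ and its first two derivatives are $O(n^{-c})$.
\item[(b)] $K_G'(tT)/T\to u_t$ and $K_G''(tT)\to\mathrm du_t/\mathrm dt$. Unless $G$ is degenerate, this derivative is bounded away from zero on $[0,\rho]$.
\item[(c)] Unless $G$ is degenerate,
\begin{align}
\tilde G\bigl([K_G'(\theta),\infty)\bigr)&\le\bar\Phi\{s(\theta)-C/T\},\label{tail upper}\\
\tilde G\bigl([K_G'(\theta)-C/T,\infty)\bigr)&\ge e^{-s(\theta)^2/2}/T.\label{tail lower}
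\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma cumulants}]
(a) Let $\cB$ be the event that $B$ and $\xi$ both lie in their truncation intervals.
Then $\cB\subseteq\{|R|\le T\}$, and $\P(\cB)\ge1-n^{-c}$ by \eqref{bulk}.
Off $\cB$, the point $(B,\xi)/T$ is at distance at least $\tau$ from every split of level at most $\rho$.
Applying \eqref{concentration} to the worst $\theta$ for each $n$ gives, uniformly in $\theta\in[0,\rho T]$,
\begin{equation}
\label{error one}
\E\bigl[e^{\theta R-\theta^2/2};\ |R|\le T,\ \cB^c\bigr]\le n^{-c}.
\end{equation}
Next, \eqref{close} gives $|\bar F-\bar\Phi|(rT)\le n^{-(1+r_+^2)/2+o(1)}$ for $|r|\le1$.
After multiplication by $e^{\theta rT-\theta^2/2}$, the exponent is $-(1-r^2)/2-(r-t)^2$ for $r\ge0$ and at most $-1/2$ for $r<0$, up to $o(1)$.
Since $t\le\rho<1$,
\begin{equation}
\label{error two}
\sup_{|x|\le T}e^{\theta x-\theta^2/2}\,|\bar F(x)-\bar\Phi(x)|\le n^{-c},
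\end{equation}
and the same bound holds for right limits of $\bar F$.

Now let $\zeta$ be complex with $|\zeta-\theta|\le\kappa T$, for a small constant $\kappa>0$.
For $|x|\le T$ we have $|e^{\zeta x-\zeta^2/2}|\le n^{5\kappa}e^{\theta x-\theta^2/2}$, and
\[
\int_{|x|>T}|e^{\zeta x-\zeta^2/2}|\,\phi(x)\dd x\le2n^{\kappa^2-(1-\rho-\kappa)^2}.
\]
Use \eqref{error one} to replace $\cB$ by $\{|R|\le T\}$.
Then use \eqref{error two} and integration by parts, which costs a factor $O(T^2)$, to replace $F$ by $\Phi$ on $[-T,T]$.
For small enough $\kappa$ we obtain
\[
\int e^{\zeta x}\dd\tilde G(x)\int e^{\zeta x}\dd\tilde H(x)=\E(e^{\zeta R}\mid\cB)=e^{\zeta^2/2}\{1+O(n^{-c})\},\qquad\zeta\in T\Omega,
\]
where $\Omega$ is the open $\kappa$-neighbourhood of $[0,\rho]$ in $\mathbb C$.
Neither integral vanishes on the convex set $T\Omega$, so $K_G$ and $K_H$ extend analytically to it.
Cauchy's estimates give (a).

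(b) The functions $k_n(w)=K_G(Tw)/T^2$ are analytic on $\Omega$, with $k_n(0)=0$ and $\operatorname{Re}k_n\le2$.
They form a normal family, so a subsequence converges locally uniformly to an analytic $k$.
The number $k_n'(t)$ is the mean of $B/T$ under the exponential tilt of $\tilde G$ by $tT$.
Hence $k'(t)=u_t$ by \eqref{concentration}, which proves both limits.

The ridge inequality $\operatorname{Re}k(w)\le k(\operatorname{Re}w)$ passes from $k_n$ to $k$.
Suppose that $k''(t)=0$ for some $t\in[0,\rho]$ and that $k$ is not affine.
Then $k(t+w)$ is an affine function plus $c_jw^j+O(|w|^{j+1})$, with real coefficients, $c_j\ne0$ and $j\ge3$.
There is a non-real $w_0$ with $|w_0|=1$ and $c_jw_0^j>0$.
The ridge inequality along the ray through $w_0$ gives $|c_j|\le|c_j|\,|\operatorname{Re}w_0|^j$, which is false.
So either $k''>0$ on $[0,\rho]$, or $k$ is affine and $u_t=u_0=0$ for all $t\in[0,\rho]$.

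(c) By (b), $\sigma^2=K_G''(\theta)\asymp1$.
Since $k_n$ converges, $|K_G'''|\le C/T$ within distance $\kappa T/2$ of $[0,\rho T]$.
Let $V$ have the $\theta$-tilt of $\tilde G$, centred at its mean $K_G'(\theta)$.
Its characteristic function is $\varphi(y)=\exp\{-\sigma^2y^2/2+O(|y|^3/T)\}$ for $|y|\le\kappa T/2$.
Esseen's inequality \citep[XVI.3]{feller1971} bounds the Kolmogorov distance from $V$ to $\cN(0,\sigma^2)$ by
\[
C\int_{-A}^{A}\frac{|\varphi(y)-e^{-\sigma^2y^2/2}|}{|y|}\dd y+\frac{C}{\sigma A},
\]
which is $O(1/T)$ when $A$ is a small constant times $T$.
For a Borel set $S$,
\[
\tilde G\{K_G'(\theta)+S\}=e^{-s(\theta)^2/2}\,\E(e^{-\theta V};\,V\in S).
\]
Taking $S=[-C/T,0]$ with $C$ large gives \eqref{tail lower}.
For $S=[0,\infty)$ the integrand has total variation at most $2$, so the expectation is $\psi(\theta\sigma)+O(1/T)$, where
\[
\psi(y)=\int_0^\infty e^{-yx}\phi(x)\dd x=e^{y^2/2}\bar\Phi(y),\qquad|\psi'(y)|\le\frac{C}{(1+y)^2}\quad(y\ge0).
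\]
By \eqref{root}, $s(\theta)\asymp\theta$ and $s(\theta)=\theta\sigma+O(\theta^2/T)$.
Hence $\psi(\theta\sigma)=\psi\{s(\theta)\}+O(1/T)$.
The tail is therefore at most $\bar\Phi\{s(\theta)\}+C\phi\{s(\theta)\}/T$, which gives \eqref{tail upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem stability}]
Write $q_G=Q_G(\delta)$ and $q_H=Q_H(\eps)$, and let $w$ be the claimed bound without its error term.
Suppose that $T(q_G+q_H-w)\to\infty$ along a subsequence.
In both parts we may assume that $\eps=n^{-a+o(1)}$ and $\delta=n^{-b+o(1)}$ with $a,b\in[0,1)$.
Then $m\le q_G,q_H\le T$ by \eqref{bulk}, so we may also assume that $(q_G,q_H)/T\to(u,v)\in[0,1]^2$.
Since $\bar G(q_G)\ge\delta$ and $\bar H(q_H)\ge\eps$,
\begin{equation}
\label{cost}
I(u)\le b,\qquad J(v)\le a.
\end{equation}

(i) Here $z_*/T\to t=\sqrt{a+b}<1$ and $u+v\ge t$.
By \eqref{rate} and \eqref{cost}, $(u,v)$ is the split of level $t$.
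Fix $\rho\in(t,1)$.
By \eqref{rate}, $I(u_\rho+\tau)\ge(t+\tau)^2-a>b$.
Truncation thus removes at most $\delta n^{-c}$ from the upper tail of $G$, and the same argument applies to $H$:
\begin{equation}
\label{truncated mass}
\tilde G([q_G,\infty))\ge\delta(1-n^{-c}),\qquad\tilde H([q_H,\infty))\ge\eps(1-n^{-c}).
\end{equation}
If $G$ is not degenerate, we claim that
\begin{equation}
\label{legendre}
\theta q_G-K_G(\theta)\le\tfrac12(z_\delta+C/T)^2,\qquad\theta\in[0,\rho T].
\end{equation}
If $q_G\le K_G'(0)$, the left side is nonpositive by convexity.
Otherwise $q_G=K_G'(\theta_1)$ for some $\theta_1\in[0,\rho T]$, because $u_t<u_\rho$.
The left side is then at most $s(\theta_1)^2/2$, and $s(\theta_1)\le z_\delta+C/T$ by \eqref{tail upper} and \eqref{truncated mass}.

If neither factor is degenerate, add \eqref{legendre} to its analogue for $H$ at $\theta=z_*$.
Lemma~\ref{lemma cumulants}(a) gives
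\[
z_*(q_G+q_H)-\tfrac12z_*^2\le\tfrac12z_*^2+Cz_*/T,
\]
so $q_G+q_H\le z_*+C/T$, a contradiction.

Otherwise, by symmetry, let $H$ be degenerate.
Then $v=0$ and $a+b=I(u)\le b$, so $a=0$.
As $\log\eps\asymp\log\delta$, also $b=0$, and $z_*=o(T)$.
By Lemma~\ref{lemma cumulants}(b), $K_H''\to0$ and $K_G''\to1$ uniformly.
Taking $\theta=z_\delta$ in \eqref{legendre} gives $q_G\le K_G'(0)+z_\delta+o(z_*)$.
For any fixed $N$, Chernoff's bound for $\tilde H$ at $\theta=Nz_*$ gives
\[
q_H\le K_H'(0)+o(z_*)+\frac{\log(2/\eps)}{Nz_*}\le K_H'(0)+o(z_*)+\frac{Cz_*}{N}.
\]
Since $K_G'(0)+K_H'(0)\to0$ and $N$ is arbitrary, $q_G+q_H\le z_\delta+o(z_*)$.
This is below $z_*$ because $z_\eps\asymp z_\delta$, again a contradiction.

(ii) Here $u+v\ge1+\sqrt{a\wedge b}-\sqrt{1-a\vee b}$.
The functions $i_r=I(u_r)$ and $j_r=J(v_r)$ are nondecreasing with sum $r^2$, hence continuous.
Since $(1-a)+(1-b)<1$, there is a first $t\in(0,1)$ at which $i_t=1-a$ or $j_t=1-b$.
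By symmetry, assume $i_t=1-a$.
For $r<t$, \eqref{rate} and \eqref{cost} give $u_r+v\le\sqrt{i_r+a}$ and $u+v_r\le\sqrt{b+j_r}$.
Letting $r\uparrow t$,
\begin{equation}
\label{two constraints}
u_t+v\le1,\qquad u+v_t\le\sqrt{b+j_t}.
\end{equation}
Add these and use $t^2=1-a+j_t$:
\[
u+v\le1+\frac{a+b-1}{\sqrt{b+j_t}+\sqrt{1-a+j_t}}
\le1+\frac{a+b-1}{\sqrt{a\wedge b}+\sqrt{1-a\vee b}}.
\]
The last expression equals our lower bound on $u+v$, so equality holds throughout.
Thus $j_t=0$, $a\ge b$, $t=\sqrt{1-a}$, and both inequalities in \eqref{two constraints} are equalities.
By \eqref{rate}, $j_t=0$ implies $v_t=0$, and so $u=\sqrt b$.

Fix $\rho\in(\sqrt b,1)$, so that $0<t<\rho$.
Since $v_t=0$, Lemma~\ref{lemma cumulants}(b) shows that $H$ is degenerate.
Hence $u_r=r$ on $[0,\rho]$, $K_G''\to1$ uniformly, and $s(\theta)\sim\theta$.
We have $q_G=K_G'(\theta_1)$ with $\theta_1/T\to\sqrt b$.
As $I(\rho+\tau)\ge(\rho+\tau)^2>b$, the first bound in \eqref{truncated mass} holds, and \eqref{tail upper} gives $s(\theta_1)\le z_\delta+C/T$.

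Choose $\theta_0$ with $e^{-s(\theta_0)^2/2}/T=4C_0/(n\eps)$.
Then $s(\theta_0)=z_{1/(n\eps)}+O(1/T)$ and $\theta_0/T\to\sqrt{1-a}$, so $\theta_0<\theta_1$.
By \eqref{tail lower},
\[
\bar F\{K_G'(\theta_0)-C/T+q_H\}\ge\bar G\{K_G'(\theta_0)-C/T\}\,\eps\ge2C_0/n.
\]
The assumption on $\bar F$ now gives $K_G'(\theta_0)+q_H\le z_{1/n}+C/T$.
Finally, $K_G''\le1+O(n^{-c})$ by Lemma~\ref{lemma cumulants}(a), so $s(\theta)/\theta\le1+O(n^{-c})$.
Since $ss'=\theta K_G''$,
\[
q_G-K_G'(\theta_0)=\int_{\theta_0}^{\theta_1}\frac{s(\theta)}{\theta}\,s'(\theta)\dd\theta\le z_\delta-z_{1/(n\eps)}+C/T.
\]
Adding the last two bounds and using $a\ge b$ gives $q_G+q_H\le w+C/T$, a contradiction.
\end{proof}

\subsection{The optimal length}

We can now prove the main result.
Its lower bounds cover sets of any shape, with any dependence on the input and on the data.

\begin{theorem}[Optimal length]
\label{theorem main}
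Let $\eps\asymp n^{-a}$ and $\delta\asymp n^{-b}$ with $a,b>0$.
There is a constant $C$ such that the following hold for large $n$, with $w_n$ as in \eqref{width}.
\begin{enumerate}
\item[(i)] If $a\vee b<1$, every predictor that is valid over \eqref{model} satisfies
\[
\P^0\bigl\{\tfrac12\E_X|\Gamma(X)|\ge w_n-C/T\bigr\}\ge1-2\eta .
\]
\item[(ii)] If $a\vee b<1$ and $a+b\ne1$, the valid interval \eqref{interval} has half-length at most $w_n+C/T$ with $\P^0$-probability at least $1-\eta$.
\item[(iii)] If $a\vee b>1$, every predictor that is valid over \eqref{model} has $\E_X|\Gamma(X)|=\infty$ with $\P^0$-probability at least $1-2\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem main}]
(i) Suppose that $\ell_G,\ell_H\asymp T$, that $G$ dominates $c\delta T$ times Lebesgue measure on $[-\ell_G,\ell_G]$, and that $H$ dominates $c\eps T$ times Lebesgue measure on $[-\ell_H,\ell_H]$.
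We claim that every Borel set $S$ satisfies
\begin{equation}
\label{plateau}
|S|\ge2(\ell_G+\ell_H)-C\{1+d(S)/\delta\}/T.
\end{equation}
The points of $[-\ell_G,\ell_G]$ that are not good have measure at most $h=d(S)/(c\delta T)$.
If $h\ge\ell_G$, then \eqref{plateau} is trivial for large $C$.
Otherwise every $t\in[-\ell_G,\ell_G]$ is within $h+1/T$ of a good point $t'$, and $|[t'-\ell_H,t'+\ell_H]\setminus S|\le1/(cT)$.
So $|[t-\ell_H,t+\ell_H]\setminus S|\le h+C/T$.
A bounded number of these intervals cover $[-\ell_G-\ell_H,\ell_G+\ell_H]$, which proves \eqref{plateau}.
By Lemma~\ref{lemma hiding}, it remains to construct such a pair with $\ell_G+\ell_H\ge w_n-C/T$ and $\TV\{(G*H)^{\otimes n},\Phi^{\otimes n}\}\le\eta$.

For $a+b<1$, take centred Gaussians with standard deviations
\begin{equation}
\label{deviations}
\sigma_G=z_\delta/z_*,\qquad\sigma_H=z_\eps/z_*,
\end{equation}
and put $\ell_G=\sigma_Gz_\delta$ and $\ell_H=\sigma_Hz_\eps$.
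Then $G*H=\Phi$ and $\ell_G+\ell_H=z_*$.
The density bounds follow from $\phi(z_p)\ge pz_p$.

For $a+b\ge1$ we use an approximate factorization with one factor far from Gaussian.
Let $\gamma=\eps\wedge\delta$, let $\omega>0$ be a constant, and set
\[
U=z_{\omega/n},\qquad\ell=U-z_{\omega/(16n\gamma)}\asymp T.
\]
Let $\nu$ be the measure with density $\gamma T$ on $[-\ell,\ell]$, of total mass $p\to0$.
Let $L_1$ be $\nu$ plus an atom of mass $1-p$ at zero.
For $|r|\le U$,
\[
\frac{(\nu*\phi)(r)}{\phi(r)}=\gamma T\int_{-\ell}^{\ell}\cosh(rt)\,e^{-t^2/2}\dd t
\le\frac{\gamma T\,\bar\Phi(U-\ell)}{\phi(U)}\le\frac{T}{16U}\le\frac18 .
\]
So $g\mapsto\mathbf 1_{[-U,U]}(\phi+pg-\nu*g)$ is a contraction with constant $1/4$ in the norm $\sup|g|/\phi$.
Its fixed point satisfies $\frac23\phi\le g\le\frac43\phi$ and $L_1*g=\phi$ on $[-U,U]$.
Outside this interval $L_1*g=\nu*g$, and its integral there is at most
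\[
\frac83\gamma T\int_{U-\ell}^\infty\bar\Phi(t)\dd t\le\frac83\,\frac{\gamma T\,\bar\Phi(U-\ell)}{U-\ell}=\frac{\omega}{6n}\,\frac{T}{U-\ell}.
\]
Since $(U-\ell)/T\to\sqrt{1-a\vee b}$, we get $\|L_1*g-\phi\|_1\le C_1\omega/n$ with $C_1=2+(1-a\vee b)^{-1/2}$.
Let $L_2$ have density $g/\int g$.
Normalizing at most doubles the error, so $\TV(L_1*L_2,\Phi)\le C_1\omega/n$.
We take $\omega=\eta/C_1$.
On $[-z_{\eps\vee\delta},z_{\eps\vee\delta}]$ the density of $L_2$ is at least $\phi/2\ge c(\eps\vee\delta)T$.
Put $(G,H)=(L_2,L_1)$ if $\eps\le\delta$, and $(G,H)=(L_1,L_2)$ otherwise.
Then $\ell_G+\ell_H=\ell+z_{\eps\vee\delta}=w_n+O(1/T)$.

(ii) Consider \eqref{threshold} under $\P^0$.
With probability at least $1-\eta$, the law $\Phi$ meets the first condition in \eqref{band} and $\max_iR_i<z_{\eta/(2n)}$.
Every $F\in\cF$ then satisfies
\begin{equation}
\label{deterministic class}
\sup_r\bigl|\bar F(r)^{1/2}-\bar\Phi(r)^{1/2}\bigr|\le2\beta_n,\qquad\bar F(z_{1/n}+C_0/T)\le C_0/n,
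\end{equation}
with $C_0$ depending only on $\eta$.
Theorem~\ref{theorem stability} applies to every sequence of factorizations of laws in this deterministic class, so its bound holds for the supremum over the class.
Apply this to $\hat q_+$ and $\hat q_-$ with halved parameters.
Halving $\eps$ and $\delta$ changes $w_n$ by $O(1/T)$.

(iii) Let $p=\eta/n$, which exceeds $2(\eps\wedge\delta)$ for large $n$.
Let $L_1$ put mass $1-p$ at zero and spread mass $p$ uniformly on $[-M,M]$.
Then $\TV(L_1*\Phi,\Phi)\le\eta/n$.
If $\eps\le\delta$, take $(G,H)=(\Phi,L_1)$.
A set with a good point has $|S|\ge M$, so $|S|\ge M\{1-d(S)\}$ for all $S$.
Otherwise take $(G,H)=(L_1,\Phi)$, for which
\[
|S|=\int\P(t+\xi\in S)\dd t\ge2M(1-\eps)\{1-d(S)/p\}.
\]
In both cases Lemma~\ref{lemma hiding} gives $\E_X|\Gamma(X)|\ge M/2$ with probability at least $1-2\eta$.
Let $M\to\infty$.
\end{proof}

The theorem measures the room for improving the Markov bound in three regimes.

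If $a+b<1$, an interval of the optimal half-length has marginal miscoverage of order
\[
\bar\Phi(z_*)\asymp\eps\delta\,\frac{z_\eps z_\delta}{z_*}\asymp\eps\delta\sqrt{\log\frac1{\eps\delta}}.
\]
Independent noise therefore recovers only the square root of a logarithm out of the factor $1/\delta$ that separates the Markov level from the oracle level.

If $a+b=1$, then $w_n=z_{1/n}+O(1/T)$.
When $n\eps\delta\ge\log(1/\eta)$, the conformal interval $f(x)\pm\max_i|R_i|$ is valid for all distributions by Markov's inequality and attains this length.
At this calibration size the gain in level is at most a constant factor.

If $a\vee b<1<a+b$, the gain is from infinite to finite length.
To see that distribution-free sets are infinite, apply Lemma~\ref{lemma hiding} to the mixture that gives weight $2\delta$ to $(1-2\eps)\Phi+2\eps\,\mathrm{Unif}[-M,M]$ and the rest to $\Phi$.
The total variation term is at most $4n\eps\delta\to0$, and $d(S)\ge2\delta$ whenever $|S|<M$.

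Colombo states his calibration-conditional bounds jointly over $X$ and $D$.
A joint guarantee $\P_{XD}(P_D\ge1-\eps)\ge1-\delta$ implies \eqref{validity} with $\delta/\eta$ in place of $\delta$.
Parts (i) and (iii) therefore hold for that guarantee too.

\subsection{Fixed tolerances}

For fixed $\eps$ and $\delta$ the error term of order $1/\sqrt{\log n}$ cannot be removed.

\begin{theorem}[Logarithmic rate]
\label{theorem fixed}
Fix $\eps,\delta\in(0,\frac12)$ and $\kappa\in(0,1)$.
If $(-\infty,f(x)+q(D)]$ is valid over \eqref{model}, or only over its submodel with Gaussian $\xi$, then
\[
\P^0\Bigl\{q(D)\ge z_*+\frac{\kappa^2\pi z_\eps z_\delta}{z_*^2\sqrt{\log n}}\Bigr\}\ge1-\eta-o(1).
\]
The threshold \eqref{threshold} satisfies $\P^0(\hat q\le z_*+C/\sqrt{\log n})\ge1-\eta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem fixed}]
The upper bound follows from \eqref{deterministic class} and Theorem~\ref{theorem stability}(i).
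For the lower bound, take $\sigma_G$ and $\sigma_H$ from \eqref{deviations}, write $\phi_\sigma$ for the $\cN(0,\sigma^2)$ density, and set
\[
h=\frac{2\pi\kappa\sigma_G\sigma_H}{\sqrt{\log n}},\qquad t_0=\sigma_Gz_\delta+\frac{\kappa h}2 .
\]
Let $H=\cN(0,\sigma_H^2)$, and let $G$ have weights proportional to $\phi_{\sigma_G}$ on the lattice $t_0+h\mathbb Z$.
Poisson summation gives, for every $y$,
\begin{equation}
\label{poisson}
\Bigl|h\sum_{t\in t_0+h\mathbb Z}\phi_\sigma(t-y)-1\Bigr|\le2\sum_{k\ge1}e^{-2\pi^2k^2\sigma^2/h^2}.
\end{equation}
Since $\phi_{\sigma_G}(t)\phi_{\sigma_H}(r-t)=\phi(r)\phi_{\sigma_G\sigma_H}(t-\sigma_G^2r)$, the density of $G*H$ is $\phi(r)\{1+O(n^{-1/(2\kappa^2)})\}$, uniformly in $r$.
Its $\chi^2$-divergence from $\Phi$ is $o(1/n)$.
By Pinsker's inequality, the total variation in Lemma~\ref{lemma hiding} is at most $(n\chi^2/2)^{1/2}\to0$.
By the midpoint rule, for large $n$,
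\[
\bar G(t_0)=\bar\Phi\{(t_0-h/2)/\sigma_G\}+O(h^2)>\delta.
\]
If $q<t_0+\sigma_Hz_\eps=z_*+\kappa h/2$, no $t\ge t_0$ is good for $(-\infty,q]$, so $d((-\infty,q])>\delta$.
Lemma~\ref{lemma hiding} completes the proof.
\end{proof}

\section{Numerical illustration}
\label{sec:numerical}

The lattice example gives explicit finite-sample bounds.
Let $\eps=\delta=0.1$, so that $\sigma_G^2=\sigma_H^2=1/2$, and take $h=0.7$ and $t_0=1.2$.
The atoms at $1.2$ and $1.9$ give $\bar G(t_0)>0.104$.
By \eqref{poisson}, the density of $G*H$ is within a relative error $9\times10^{-5}$ of $\phi$.
For $n\le10^6$ the total variation is thus below $0.07$.
Every valid threshold is then at least $t_0+\sigma_Hz_{0.1}>2.10$ with $\P^0$-probability at least $0.93-\eta$.
Table~\ref{table thresholds} compares this with the other benchmarks.
With a million calibration points, less than half of the gap between the Markov threshold and its limiting improvement can be closed.

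\begin{table}[t]
\centering
\caption{One-sided thresholds for standard Gaussian residuals and $\eps=\delta=0.1$.}
\begin{tabular}{lcc}
\toprule
Assumption & Threshold & Marginal miscoverage\\
\midrule
$f=\mu$ and the noise law are known & $1.28$ & $0.100$\\
Independent noise, $n\to\infty$ & $1.81$ & $0.035$\\
Independent noise, $n\le10^6$ & $\ge2.10$ & $\le0.018$\\
Gaussian noise of varying scale, $n\to\infty$ & $2.33$ & $0.010$\\
None (Markov bound), $n\to\infty$ & $2.33$ & $0.010$\\
\bottomrule
\end{tabular}
\label{table thresholds}
\end{table}

\section{Discussion}
\label{sec:discussion}

Most of the cost of the Markov bound remains when heteroskedasticity is ruled out, because the calibration data cannot exclude that part of the apparent noise is bias.
For Gaussian residuals, the main benefit of independent noise is in the calibration size, which falls from about $1/(\eps\delta)$ to about $1/\eps+1/\delta$.
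Approaching the oracle level requires more information, such as repeated inputs or a bound on the error of $f$.

The procedure is valid for every residual law, but we prove it optimal only for Gaussian residuals.
The constants in the upper bounds come from compactness and are not explicit, and we give no efficient algorithm for the supremum \eqref{threshold}.
Theorem~\ref{theorem main} leaves open the boundary $a\vee b=1$, and the upper bound at $a+b=1$ when $n\eps\delta<\log(1/\eta)$.
The best constant in Theorem~\ref{theorem fixed} is also open.

\end{document}
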